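# Nearly stable matching from polylogarithmically many choices per arm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Matching markets, Stable matching, Relative feedback, Sample complexity

## Abstract

In a matching market with relative feedback, an arm reveals only which of its applicants it selects. Existing methods can need order $n^2$ such observations to stabilize an $n\times n$ market. We show that polylogarithmically many per arm suffice if a small fraction of the market may be set aside. Our algorithm is decentralized and uses $\tilde O(n/(\alpha\gamma)^2)$ observations, where $\gamma$ is the arms' preference gap. Its matching is exactly stable after at most $\alpha n$ participants are removed. Every remaining player does at least as well as in the player-optimal stable matching of the original market. For small fixed $\alpha$ the bound is optimal up to logarithms, whereas duels or absolute rewards require $\Omega(n^2)$ observations. The algorithm also handles many-to-one markets with arbitrary substitutable, size-monotone choice functions. If the players' lists are known in a one-to-one market, $\tilde O(n^2/(k\gamma^2))$ observations suffice with only $k$ removals. This is subquadratic already for polylogarithmic $k$.

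## 1. Introduction

Labor markets and school admissions match two sides that have preferences over each other. A matching is stable if no two participants would rather be together than with their partners. When preferences are known, the Gale–Shapley algorithm finds the stable matching that is best for every player [1].

When preferences are unknown, they must be learned. Most work on this problem assumes that a matched pair produces a numerical reward [2–4]. Kong, Zhang, Huang, Zhang and Li [5] proposed a different signal: several players apply to an arm, the arm selects one at random, and only the winner is observed. They learn the player-optimal stable matching by repeating each Gale–Shapley step until its result is clear. There can be order $n^2$ steps.

Their model allows contests among any number of players, so one selection can rule out many pairs at once. Indeed, a given matching can be checked for stability by finding one favorite per arm. This raises a basic question. Must an arm make a number of decisions proportional to the size of the market, or can the market be stabilized with about as few decisions as it takes to check it?

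In this paper we show that a polylogarithmic number of decisions per arm stabilizes all but a vanishing fraction of any market.

- **Few choices per arm.** A deterministic decentralized algorithm consults each arm $O(\alpha^{-2}\log^4 n)$ times. It reaches exact stability outside an $\alpha$ fraction of the market and gives every remaining player at least its best stable partner. The arms may have any substitutable, size-monotone choice functions (Theorem 1). This addresses the many-to-one direction raised in [5].
- **Optimal sample complexity.** In the model of [5], this takes $\tilde O(n/(\alpha\gamma)^2)$ observations and rounds (Corollary 1). Every algorithm needs $\Omega(n/\gamma^2)$ observations, and $\Omega(n^2/m)$ if contests have at most $m$ players (Theorem 2). Large contests are therefore responsible for the entire saving.
- **Few removals.** When the players' lists are known, allowing $k$ removals reduces the quadratic cost by a factor of $k$, up to logarithms (Theorem 3).

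We do not improve the quadratic bound for exact stability of the whole market.

## 2. Related work

Bandit learning in matching markets has been studied through regret [2,3] and through identification of a stable matching [4,6]. Relative feedback is due to Kong et al. [5], the closest work to ours. Liu et al. [7] learn both sides from duels and stop once partial rankings certify stability. By Theorem 2, methods based on duels or on rewards of single pairs remain quadratic in the worst case, even for our relaxed objective. Some separation between players is needed for large contests to help: without it they are no better than duels in the worst case, even for one arm [8].

Gonczarowski et al. [9] prove that finding a stable matching needs $\Omega(n^2)$ Boolean queries to the two sides. That bound does not apply here, because a set of applicants carries many bits from the players to the arm. Bampis et al. [10] study queries for an arm's favorite in a set, with the players' lists known, through competitive analysis. For maximum matching, near-linear query bounds are known [11].

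Truncated Gale–Shapley leaves few blocking pairs when lists are short [12]. For long lists, fast distributed algorithms leave at most $\varepsilon n^2$ blocking pairs [13,14], but these pairs may involve every participant. Our requirement is stronger, since all blocking pairs must touch a small set. Restoring stability by removing participants or adjusting capacities is an established relaxation [15,16].

We borrow several ideas. The players' rule is a variant of probabilistic bisection [17], analyzed by multiplicative weights [18]. Cutting lists at a common quantile is inspired by Teo and Sethuraman's rounding of exact fractional stable matchings [19]. Lemma 2 is a counting argument of the kind behind the rural hospitals theorem [20]. Section 5 adapts Clarkson's reweighting [21], which Assadi [22] used for maximum matching.

## 3. Setting

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $N\ge2$. Let $n=\max\{N,K\}$. The notation $\tilde O$ hides powers of $\log(n/\delta)$, where $\delta$ is the failure probability.

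Each player has a strict list of arms, known only to itself. The list ends with a private *outside option*, an artificial arm that always chooses this player and costs nothing to consult.

Arm $a_j$ has an unknown choice function $C_j$ with $C_j(S)\subseteq S$. We assume that for all $S'\subseteq S$,

$$C_j(S)\cap S'\subseteq C_j(S')\qquad\text{and}\qquad |C_j(S')|\le |C_j(S)|. \tag{1}$$

These conditions are *substitutability* and *size monotonicity* [20]. They hold if the arm takes its best applicant, or its best applicants up to a capacity. In a *query* to $a_j$, each player decides whether to apply, and each applicant learns whether it is chosen.

For a set $A$ of player–arm pairs, let $C(A)$ be the pairs chosen when every arm chooses among its applicants in $A$. Then $C$ also satisfies (1). A matching $M$ assigns each player one entry of its list. It is *stable* if $C(A)=M$, where $A$ contains each player's list down to and including its partner. Under (1) this is the usual notion.

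**Objective.** In an *outcome*, each player applies to a prefix of its list, and each arm makes offers to the applicants it chooses. Player $p_i$ receives $d_i$ offers and takes the best one, if any.

**Definition 1.** An outcome is *$k$-stable* if $\sum_i|d_i-1|\le k$. It is *player-optimal* if, for every stable matching, no player applies below its partner in that matching.

Consider a $k$-stable outcome of a one-to-one market. Remove the players without an offer and the arms whose offer was declined. These are at most $k$ participants, and the rest are exactly stable. Indeed, a remaining player applied to every arm that it prefers to its own, and each such remaining arm holds someone better.

With capacities, one closes the declined seats instead of removing arms. In a player-optimal outcome, every player with an offer gets at least its best stable partner in the *original* market.

**Relative feedback.** A *Plackett–Luce market* [5] is one-to-one. Arm $a_j$ has weights $w_{j,i}>0$, and $C_j(S)$ is the heaviest member of $S$. Exact queries are unavailable. In each round, a player applies to at most one arm. An arm with applicant set $S\ne\emptyset$ publicly selects $p_i\in S$ with probability proportional to $w_{j,i}$. One selection is one *observation*. We assume a known $\gamma>0$ with

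$$\frac{|w_{j,i}-w_{j,i'}|}{w_{j,i}+w_{j,i'}}\ge\gamma\qquad\text{for all } j \text{ and } i\ne i'.$$

## 4. Window-halving algorithm

Each player divides its list into three consecutive parts. It always applies to the *top*, searches within the *window*, and never applies to the *bottom*. Initially the window is the whole list. The algorithm shrinks the windows in $2R$ phases, each consisting of $T$ passes over the arms. For $1\le k\le N$, set

$$R=\lceil\log_2(NK+1)\rceil,\quad \eta=\frac{k}{6000RN},\quad \lambda=100\eta,\quad T=\left\lceil\frac{\ln(K+2)}{\eta^2}\right\rceil .$$

**Searching.** A player aims for slightly less than one win per pass in its window. It keeps a number $y_0$ and a weight $y_e$ for each pair $e$ in the window. Lay intervals of lengths $y_e$ end to end starting at $0$, worst arm first. Let $f_e$ be the fraction of the interval of $e$ that lies in $[0,y_0]$. The player applies along $e$ exactly when $f_e<1$. The operation $\mathrm{Update}(u)$ sets

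$$y_0\leftarrow y_0\exp(\eta u),\qquad y_e\leftarrow y_e\exp(-\eta u f_e)\ \text{ for all } e,$$

and then recomputes $f$.

**Cutting.** For a window pair $e$, let $x(e)$ count the player's wins at $e$ during the phase. Let $F(e)$ count its wins at $e$ and at better pairs of the window.

- The *upper cut* keeps the pairs with $F(e)-x(e)<T/2$ and moves the others to the bottom.
- The *lower cut* keeps the pairs with $F(e)>T/2$ and moves the others to the top.

All players make the same type of cut. Progress is measured by $\Psi=\sum_i\max\{|W_i|-1,0\}$, where $W_i$ is the window of $p_i$.

**Algorithm 1** Window halving (from the view of $p_i$)

```
1: for phase = 1, ..., 2R do
2:    set y_0 = 1, and y_e = 1 for all e in the window
3:    for pass = 1, ..., T do
4:       for each of a_1, ..., a_K, then the outside option, do
5:          apply if its pair e is in the top, or in the window with f_e < 1
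6:          if e is in the window and is chosen then Update(1 + λ)
7:       Update(-1)
8:    if phase ≤ R then make the upper cut
9:    else announce the window size under each cut, and make the
         cut that gives the smaller Ψ (the upper cut on a tie)
10: apply to the whole top and window, and take the best offer
```

In a Plackett–Luce market, each query is replaced by a *race* with an integer margin $b$. The applicants apply repeatedly to the arm, and an applicant withdraws once it is $b$ wins behind the leader. The race ends when one player is $b$ wins ahead of all others, or after one round if nobody applies. Everyone can detect the end from the public selections.

### 4.1. Theoretical results

**Theorem 1.** *In every market satisfying (1), Algorithm 1 returns a $k$-stable, player-optimal outcome. The number of queries to each arm is*

$$O\big((N/k)^2\log^4 n\big).$$

**Corollary 1.** *In a Plackett–Luce market, Algorithm 1 with races returns a $k$-stable, player-optimal outcome with probability at least $1-\delta$. The expected number of rounds, and of observations, is*

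$$O\left(\frac{K N^2}{k^2\gamma^2}\log^5 n\,\log\frac n\delta+N\log^2 n\right).$$

For $N=K=n$ and $k=\alpha n$, this is $\tilde O(n/(\alpha\gamma)^2)$.

### 4.2. Proof of Theorem 1 and Corollary 1

We first describe the current lists as an auxiliary market. Each player has a *main agent*, whose list is its window. Each pair in a top has its own *stand-in*, an agent whose list is that single pair.

A *solution* is a set $A$ consisting of a prefix of each agent's list, together with $M=C(A)$, such that every agent is of one of two kinds:

- *matched*: $M$ contains the last pair of its prefix and none of its other pairs;
- *unmatched*: $M$ contains none of its pairs, and its prefix is its whole list.

A solution exists. Start from $A=\emptyset$, and let agents without a chosen pair add their next pair for as long as possible. By substitutability, a rejected pair stays rejected.

Fix one solution at the start and one after each cut. Its *defect* $D$ is the number of unmatched main agents plus the number of matched stand-ins. Thus $|M|\le N+D$. Initially $D=0$, because of the outside options.

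Now fix a phase and put $B=6\eta T$. For any pair $e$, let $x(e)$ count its wins and let $s(e)$ count the passes in which it is not submitted to the arm. We write $x(A)$ and $x(v)$ for sums over a set $A$ and over the list of an agent $v$. Let $X$ be the total number of wins. For a stand-in's pair, set $F(e)=x(e)$.

For use in Section 5, Lemmas 1–4 allow any larger $T$. They also allow up to $B$ applications per pair and phase to be *lost*. A lost application is not submitted, and the player sees a rejection.

The first lemma says that a player skips an arm only about as often as it wins a better one.

**Lemma 1.** *Every agent $v$ has $x(v)\le T$, and every main agent has $(1+\lambda)x(v)\le T+B$. Every pair $e$ on an agent's list satisfies*

$$s(e)+x(e)\le(1+\lambda)F(e)+2B .$$

The second lemma compares the record of the phase with an arbitrary set of applications.

**Lemma 2.** *For every set $A$ of pairs, with $M=C(A)$,*

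$$x(A)+\sum_{e\in M}\big(T-s(e)-x(e)\big)\le\min\{T|M|,\,X\}.$$

Together they show that a cut does little damage, and that upper cuts move the players toward their best stable partners.

**Lemma 3.** *Let $D$ and $D'$ be the defects before and after either cut, and let $\beta=448\eta$. Then*

$$N+D'\le\frac{1+\beta}{1-\beta}(N+D).$$

**Lemma 4.** *Fix a stable matching $M^*$ of the original market. Each of the first $R$ phases at least halves the number of players whose window extends strictly below their partner in $M^*$.*

The last lemma handles the noise.

**Lemma 5.** *If $b\ge\gamma^{-1}\ln N$, a race returns the best applicant with probability at least $1-N\exp(-2\gamma b)$. Its expected length is $O(b\gamma^{-1}\log N)$.*

The lemmas are proved in Appendix A.

**Proof of Theorem 1.** Since $2^R>N$, Lemma 4 shows that after $R$ phases no window extends below a stable partner. Pairs never leave the bottom, so the outcome is player-optimal.

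A pair survives both cuts only if $F(e)-x(e)<T/2<F(e)$. Each player has at most one such pair. Hence the two possible new values of $\Psi$ sum to at most the old value, and each of the last $R$ phases at least halves $\Psi$. As $\Psi\le NK<2^R$, every final window has at most one pair.

In the final auxiliary market, a solution must therefore use all top and window pairs. These are the applications of Line 10. The number $d_i$ counts the matched agents of $p_i$, so $\sum_i|d_i-1|\le D$. Finally, $(1+\beta)/(1-\beta)\le\exp(3\beta)$ and $6\beta R=0.448\,k/N$. Lemma 3 gives

$$D\le N\big(\exp(6\beta R)-1\big)\le k .$$

Each arm is queried $2RT+1$ times. ∎

**Proof of Corollary 1.** There are $Q=K(2RT+1)$ races. Take $b=\lceil\gamma^{-1}\ln(NQ/\delta)\rceil$. By Lemma 5, all races are correct with probability at least $1-\delta$, and their expected total length is $O(Qb\gamma^{-1}\log N)$. For Line 9, the players take turns sending one bit per round, by applying alone to $a_1$ or staying away. This takes $O(N\log^2n)$ rounds in total. Every round produces at most one observation. ∎

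### 4.3. Discussions

*Optimality of the results.* The following bounds hold even if the algorithm knows the players' lists and ignores player-optimality. The proof is in Appendix B.

**Theorem 2.** *Let $N=K=n\ge100$ and $\gamma\le1/2$. Suppose that on every Plackett–Luce market with gap $\gamma$, with probability at least $9/10$, an algorithm outputs a matching whose blocking pairs all touch some set of at most $n/100$ participants. Then:*

1. *On some market, the expected number of distinct pairs along which it applies is at least $n^2/100$. This holds even if an application reveals the weight $w_{j,i}$.*
2. *On some market, it makes $\Omega(n/\gamma^2)$ observations in expectation.*

Contests of at most $m$ players thus require $\Omega(n^2/m)$ observations. For constant $\gamma$, an average arm must decide $\Omega(n)$ duels, but only polylogarithmically many large contests.

*Comparison with [5].* The algorithm of [5] is exact, needs no knowledge of the gap, and depends only on gaps met during its Gale–Shapley run. We allow $k$ removals and assume a known gap for all duels. In return, for $k=\alpha n$ with fixed $\alpha$, both the rounds and the observations become nearly linear. We have not optimized constants or logarithms.

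## 5. Known preferences of players

Corollary 1 is subquadratic only when $k$ exceeds about $\sqrt n$. We now consider a one-to-one market with $N=K=n$ in which a platform knows the players' lists and chooses the contests.

The platform keeps a set $H$ of *known* pairs, initially empty. For each arm it knows the order of that arm's known players. It simulates the phases of Algorithm 1 without queries, declaring the best known applicant to be the winner.

The simulation errs when an unknown applicant is better than the declared winner. To limit these errors, the platform *audits* each pass independently with probability $\eta$. An audit tests a random sample of the applications, and repeated errors make a pair exponentially more likely to be tested. Line 10 uses real queries.

### 5.1. Sample complexity analysis

**Theorem 3.** *Let $1\le k\le n$. With probability at least $1-\delta$, the platform finds a $k$-stable, player-optimal outcome using $\tilde O(n^2/k)$ queries. In a Plackett–Luce market, the expected number of observations is*

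$$\tilde O\left(\frac{n^2}{k\gamma^2}\right).$$

The audit and the proof are given in Appendix C.

## 6. Conclusion

Winner feedback from large contests stabilizes almost all of a market with polylogarithmically many choices per arm, while duels and absolute rewards need linearly many. Every remaining player obtains at least its best stable partner, and the method covers combinatorial choice functions.

Two questions remain for this approach. Is the rate $n^2/k$ optimal for small $k$? Can it be attained when the players' lists are private?

## Appendix A. Proof of Lemmas

**Proof of Lemma 1.** A stand-in has $x(v)\le T$ and $s(e)\le B$, so its claims are immediate. Fix a main agent $v$, and put $V=(1+\lambda)x(v)$ and $\Phi=y_0+\sum_ey_e$.

We always have $\sum_ef_ey_e\le y_0$, with equality if some $f_e<1$. In particular, equality holds when the agent wins. Since $\exp(z)\le1+z+z^2$ for $|z|\le1$, the operation $\mathrm{Update}(u)$ increases $\Phi$ by at most

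$$\eta u\Big(y_0-\sum_ef_ey_e\Big)+\eta^2u^2\Phi .$$

The first term is zero after a win and nonpositive for $u=-1$. Initially $\Phi\le K+2$. At the end of the phase, therefore,

$$\ln\Phi\le\ln(K+2)+\eta^2(2V+T)\le2\eta^2(V+T).$$

Also $\ln y_0=\eta(V-T)$. Hence $V-T\le2\eta(V+T)$, which gives $V\le2T$ and then $\ln\Phi\le\eta B$. It follows that $V\le T+B$. Since $\lambda T\ge B$, we get $x(v)\le T$.

Now fix $e$ and follow $c_e=\eta^{-1}\ln y_e$ through one pass. A win increases $y_0$ and increases no other weight, so $f_e$ does not decrease before the final update of the pass.

- A win at a better pair decreases $c_e$ by at most $1+\lambda$.
- A win at a worse pair leaves $c_e$ unchanged, because then $f_e=0$.
- If the player skips $e$, then $f_e=1$, and the final update adds $1$.
- If it wins at $e$ when $f_e=f$, this win and the final update together add at least $f-(1+\lambda)f\ge1-(1+\lambda)$.
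- If it applies along $e$ and does not win, the final update adds a nonnegative amount.

The player skips $e$ at least $s(e)-B$ times. Summing over the passes gives

$$s(e)-B+x(e)-(1+\lambda)F(e)\le c_e\le\eta^{-1}\ln\Phi\le B. \qquad ∎$$

**Proof of Lemma 2.** Let $S$ be the set of pairs submitted in one pass. Each arm is queried once in the pass, so the winners are $C(S)$. Put

$$U=(C(S)\cap A)\cup(M\cap S).$$

Substitutability gives $U\subseteq C(S\cap A)$. Size monotonicity then gives $|U|\le\min\{|M|,|C(S)|\}$. Moreover,

$$|U|=|C(S)\cap A|+|M\cap S|-|M\cap C(S)| .$$

Sum over the $T$ passes. ∎

**Proof of Lemma 3.** Let $(A,M)$ be the solution either before or after the cut. Call the agents that existed during the phase *old*, with main agents keeping their identity across the cut. Let $\sigma(v)\in\{0,1\}$ indicate whether old agent $v$ is matched. Let $m$ count the matched stand-ins created by the cut, so $m=0$ for the earlier solution. We claim that

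$$\sum_{v\text{ old}}|x(v)-T\sigma(v)|+Tm\le\beta T|M|. \tag{2}$$

Take $\theta=1/4$ for the solution after an upper cut, and $\theta=3/4$ otherwise. Every pair of $A$ was on an old agent's list during the phase. By Lemma 1, it satisfies $s(e)+x(e)\le F(e)+112\eta T$. Bounding the minimum in Lemma 2 by $(1-\theta)T|M|+\theta X$ gives

$$x(A)-\theta X+\sum_{e\in M}\big(\theta T-F(e)\big)\le112\eta T|M|. \tag{3}$$

We split the left side among the agents. Let $A_v$ be the part of $A$ that was on the list of $v$ during the phase.

- A matched new stand-in comes from a lower cut. Its term is $3T/4-F(e)\ge T/4$.
- An old agent matched through $e$ has $x(A_v)=F(e)$. It contributes $\theta(T-x(v))\ge(T-x(v))/4$.
- An unmatched old agent contributes $x(A_v)-\theta x(v)$. After an upper cut, $x(A_v)\ge\min\{x(v),T/2\}\ge x(v)/2$. Otherwise $x(A_v)=x(v)$. In both cases the contribution is at least $x(v)/4$.

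Multiplying (3) by four proves (2).

Add (2) for the two solutions, using primes for the later one. The triangle inequality gives

$$D'-D\le\sum_{v\text{ old}}|\sigma(v)-\sigma'(v)|+m'\le\beta(|M|+|M'|)\le\beta(2N+D+D').$$

Rearranging proves the lemma. ∎

**Proof of Lemma 4.** In the first $R$ phases, all tops are empty. Let $e_i$ be the pair of $p_i$ in $M^*$, and let $L$ be the set of players whose window extends strictly below $e_i$. For $i\in L$, the window contains $e_i$. Write $x(i)$ for the wins of its main agent, and define

$$Z_i=T+B-(1+\lambda)F(e_i).$$

Lemma 1 gives

$$0\le x(i)-F(e_i)\le\frac{Z_i}{1+\lambda},\qquad T-s(e_i)-x(e_i)\ge Z_i-3B .$$

Let $A^*$ contain every player's list down to and including $e_i$. Stability means $C(A^*)=M^*$. Only players in $L$ win outside $A^*$, and every term $T-s(e)-x(e)$ is nonnegative. Lemma 2 therefore gives

$$\sum_{i\in L}(Z_i-3B)\le X-x(A^*)\le\sum_{i\in L}\frac{Z_i}{1+\lambda}.$$

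Thus $\sum_{i\in L}Z_i\le3B|L|(1+\lambda)/\lambda$.

A player stays in $L$ after the upper cut only if $F(e_i)<T/2$, and then $Z_i\ge(1-\lambda)T/2$. Since $\lambda\le1/60$, the number of such players is at most

$$\frac{6B(1+\lambda)}{\lambda(1-\lambda)T}|L|=0.36\,\frac{1+\lambda}{1-\lambda}|L|\le\frac{|L|}2. \qquad ∎$$

**Proof of Lemma 5.** Number the applicants by decreasing weight, so that $w_1/w_r\ge\exp(2\gamma(r-1))$. Let $n_r$ count the wins of $r$. Until $1$ or $r$ withdraws, both

$$(w_1/w_r)^{n_r-n_1}\qquad\text{and}\qquad n_1-(w_1/w_r)n_r$$

are martingales. By the first, $r$ gets $b$ wins ahead of $1$ during this time with probability at most $\exp(-2\gamma b)$. A union bound gives the error probability.

Let $\tau$ be the time at which the race ends or applicant $1$ withdraws. Until $1$ or $r$ withdraws, $n_1-n_r\le b$. Optional stopping at bounded times for the second martingale, followed by monotone convergence, gives

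$$\mathbb E\,n_r(\tau)\le\frac{b}{w_1/w_r-1}\le\frac b{2\gamma(r-1)}\qquad(r>1).$$

Also $n_1(\tau)\le b+\sum_{r>1}n_r(\tau)$. Hence $\mathbb E\tau\le b+b\gamma^{-1}(1+\ln N)$.

Applicant $1$ withdraws with probability at most $1/N$. In that case, repeat the argument with the best survivor, counting only new wins. Its lead over another survivor can grow by at most $2b$, so the bound at most doubles. There are fewer than $N$ repetitions, so the expected total length is at most three times the bound on $\mathbb E\tau$. ∎

## Appendix B. Proof of Theorem 2

**Part 1.** All players rank $a_1\succ\dots\succ a_n$. Set $w_{j,i}=3^{-i}$, with the following exceptions. Each of the first $m=\lfloor n/4\rfloor$ arms independently draws a uniformly random *star* player and gives it weight $1$. The gap is at least $1/2$. Call an arm *heavy* if more than $m$ distinct players ever apply to it.

Fix $j\le m$, the other stars, the algorithm's coins, and the random numbers that generate the selections. Run the algorithm on the market in which $a_j$ has no star. Let $Y$ consist of the first $m$ distinct applicants to $a_j$, or all of them if there are fewer. Let $Y'$ be the players finally matched to the first $m$ arms.

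With probability at least $1/2$, the star of $a_j$ is outside $Y\cup Y'$. The true run then agrees with this run unless $a_j$ becomes heavy. If the runs agree to the end, $a_j$ and its star block the output.

Let $P$ be the number of distinct pairs applied along. There are at most $4P/n$ heavy arms. The expected number of pairs of arms that share a star is at most $m/8$. Let $\nu\le m$ be the largest number of disjoint blocking pairs formed by an arm and its star. Then

$$\frac m2-\frac m8-\frac{4\,\mathbb EP}n\le\mathbb E\nu\le\frac n{100}+\frac m{10},$$

where the upper bound follows from correctness. Since $m\ge0.24n$, we get $\mathbb EP\ge n^2/100$.

**Part 2.** Let $m=\lfloor n/2\rfloor$. For $j\le m$, players $p_{2j-1}$ and $p_{2j}$ rank $a_j$ first. This arm gives them weights $1+\gamma$ and $1-\gamma$, in an order set by an independent fair bit. All other weights are $w_{j,i}=3^{-i}/2$.

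Each of these arms blocks with its favorite unless the two are matched, and these $m$ pairs are disjoint. The output therefore yields guesses of the bits with at most $n/100+m/10\le m/4$ expected errors.

Flipping bit $j$ changes each selection probability at $a_j$ by a factor $\exp(\pm O(\gamma))$, and changes nothing elsewhere. Each observation at $a_j$ thus contributes $O(\gamma^2)$ to the relative entropy. Let $t_j$ be the expected number of these observations. By the chain rule and Pinsker's inequality, bit $j$ is guessed wrongly with probability at least $1/2-O(\gamma\sqrt{t_j})$. Hence $\sum_j\sqrt{t_j}=\Omega(m/\gamma)$, and Cauchy–Schwarz gives $\sum_jt_j=\Omega(m/\gamma^2)$. ∎

## Appendix C. Proof of Theorem 3

We use one published result.

**Lemma 6** (Chen et al. [23])**.** *There is a deterministic online algorithm that permanently colors each of $m$ points as it is inserted on a line, using $O(\log^2m)$ colors in all. At all times, every nonempty set of consecutive points contains a color that occurs exactly once in it.*

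Let $\chi=O(\log^2n)$ be the number of colors for $n+1$ points. Put

$$h=\lceil2\log_2n\rceil+1,\qquad \delta'=\delta/5,\qquad J=\chi h+\ln(n^2/\delta').$$

Run the simulation with $T=\lceil J/\eta^2\rceil$.

In a simulated pass, let $S_j$ be the applicants to $a_j$ and let $v_j$ be the declared winner. If no applicant is known, set $v_j=\bot$, a symbol ranked below all players. Treat the application of $i\in S_j$ as lost if $i\succ_jv_j$. The declared winners are then exactly the arms' choices among the submitted applications. Lost pairs are never in $H$.

**The audit.** For each arm, insert $v_j$ into a set $Z_j$ of benchmarks if it is new. The order of $Z_j$ is known, and we color it by Lemma 6. For each color $c$, let $z$ be the worst benchmark of color $c$ with $z\succeq_jv_j$. If $z$ exists, do the following.

1. *Probe* every pair $(i,j)$ with $i\in S_j$. Consider the earlier probes of this pair with color $c$ and benchmark $\preceq_jz$. The new probe's *level* $\ell$ is one more than their largest level, or $0$ if there are none.
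2. Mark $i$ independently with probability $\min\{1,2^\ell/n^2\}$.
3. Query the marked players together with $z$, remove the winner, and repeat until $z$ wins. If $z=\bot$, continue until no marked player remains.
4. Add the pairs of the removed winners to $H$, placing each in the arm's order by binary search.

A probe is *effective* if $i\succ_jz$. Steps 3 and 4 find exactly the marked effective probes. A pair with an effective probe was lost in the audited pass.

**Each pair is lost in at most $\chi h$ audited passes.** Suppose $(i,j)$ is lost in an audited pass. The benchmarks $z$ with $v_j\preceq_jz\prec_ji$ are consecutive and include $v_j$. One of them has a color $c$ that is unique among them. It is the worst benchmark of color $c$ that is $\succeq_jv_j$, so it is used in an effective probe. It is also the best benchmark of color $c$ below $i$.

Assign the pass to $c$. Since $Z_j$ only grows, the benchmarks of successive passes assigned to $c$ never get worse. Their levels therefore increase strictly. By the $h$-th such pass the marking probability is $1$, and the pair is never lost again.

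**The simulation is correct.** We have $\eta\lfloor B\rfloor\ge5J$, and each audit coin is independent of the past. By a Chernoff bound, the probability that a given pair is lost in $\lfloor B\rfloor$ passes, with at most $J$ of them audited, is at most $\exp(-J)$. So with probability at least $1-\delta'$, no pair is lost more than $B$ times. Lemmas 1–4 and the proof of Theorem 1 then apply.

**The audits are cheap.** Let $\omega(e)$ be the sum of the marking probabilities of all effective probes of $e$ so far. For a fixed set $V$ of pairs,

$$\mathbf 1\{H\cap V=\emptyset\}\exp(\omega(V))$$

is a nonnegative supermartingale starting at $1$, because $(1-p)\exp(p)\le1$. By Ville's inequality, it ever reaches $\exp(\Lambda)$ with probability at most $\exp(-\Lambda)$.

At any moment, a player is willing to apply to a prefix of its list. During a pass, this prefix changes only when the player wins. The set of lost pairs of a pass is thus determined by the $n$ initial prefixes and, for each arm, the declared winner and its new prefix. There are at most $(n+2)^{3n}$ such sets.

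Put $\Lambda=3n\ln(n+2)+\ln(1/\delta')$. By a union bound, with probability at least $1-\delta'$, every audit starts with $\omega(V)\le\Lambda$, where $V$ is the set of lost pairs of its pass.

An effective probe of positive level has an earlier effective probe of the same pair and color, with at least half its marking probability. Different colors have different predecessors. Hence one audit increases $\sum_e\omega(e)$ by at most

$$\sum_{e\in V}\big(2\omega(e)+\chi/n^2\big)\le2\Lambda+\chi .$$

For adapted Bernoulli variables $I_t$ with conditional means $q_t$, the process $\exp(\sum I_t-2\sum q_t)$ is a supermartingale. Thus $\sum I_t\le2\sum q_t+\ln(1/\delta')$ with probability at least $1-\delta'$. We use this twice:

- The number of audits is at most $a=4R\eta T+\ln(1/\delta')=\tilde O(n/k)$.
- The number of marked effective probes is at most $2a(2\Lambda+\chi)+\ln(1/\delta')=\tilde O(n^2/k)$.

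An audit costs at most $n\chi$ queries, plus $O(\log n)$ for each marked effective probe. Line 10 costs $n$ more. The total is $\tilde O(n^2/k)$, and the platform stops if this budget is exceeded. The failure probability so far is at most $4\delta'$.

In a Plackett–Luce market, replace each query by a race. By Lemma 5, a margin $b=O(\gamma^{-1}\log(n/\delta))$ makes all races correct with probability at least $1-\delta'$. Each race uses $\tilde O(\gamma^{-2})$ observations in expectation. ∎
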